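# Hidden Linear Recurrences under an Unknown Link: Minimax and Polynomial-Time Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imputation and forecasting of a time series with mean $g(\varphi(t))$, where $\varphi$ obeys an unknown linear recurrence of order $G$, the link $g$ is an unknown Lipschitz function, and about $n$ noisy entries are observed. Known guarantees from matrix estimation have an error exponent of order $1/G$. We show that this curse of dimensionality is not statistical: up to logarithms, the minimax mean-squared error is $n^{-2/3}+G/n$.

What polynomial time can achieve depends on the link. A single forecaster with no tuning parameters has error of order $(\log G/\log n)^2$ for arbitrary links and, up to logarithms, $\sqrt{G/n}$ for monotone links. When $G$ is a power of $n$, the first bound is optimal up to a constant under the noisy XOR conjecture. The second has the optimal exponent under the hypergraph planted clique conjecture. If the slope of the link is bounded away from zero, a polynomial-time imputation algorithm attains the minimax rate up to logarithms for all $G\le n^{1/9}$. No separation, stability or incoherence is assumed.

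## 1 Introduction

Many time series are nonlinear readings of a simple hidden signal. Sensors saturate, sales are capped by inventory, and counts respond nonlinearly to trend and season. Usually neither the dynamics nor the response is known, and the record is noisy and incomplete.

Agarwal, Amjad, Shah and Shen [1] proposed one method for all such data: arrange the series in a Page matrix and apply matrix estimation. Their nonlinear model class consists of the means
$$f(t)=g(\varphi(t)),\qquad t\in[T]=\{1,\dots,T\},$$
with $\varphi$ a linear recurrent sequence of order $G$ and $g$ Lipschitz. Each noisy entry is seen with probability $p$. For constant $p$, their imputation bound is about $T^{-1/(2G+4)}$ [1, §5.2]. The number of samples required is therefore exponential in $G$, although the model has only $2G$ parameters and one univariate function.

A central concern of [1] is the price of not knowing the model. We determine the statistical price for this class and show that the computational price can be far larger.

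### 1.1 Overview of contributions

Write $n=pT$. The table lists mean-squared errors for $T$ polynomial in $n$. Logarithmic factors are omitted from the polynomial rates.

| Link | Minimax | Achieved in polynomial time | Conditional lower bound for polynomial time |
|---|---|---|---|
| Lipschitz | $n^{-2/3}+G/n$ | $(\log G/\log n)^2$ | $(\log G/\log n)^2$ |
| Monotone Lipschitz | $n^{-2/3}+G/n$ | $(G/n)^{1/2}$ | $(G/n)^{1/2+\varepsilon}$ |
| Slopes in $[\kappa,1]$ | $n^{-2/3}+G/n$ | $n^{-2/3}+(G/n)^{3/4}$ | no gap for $G\le n^{1/9}$ |

**Recurrences as sparse vectors.** Every bounded recurrence of order $G$ is essentially $O(G\log^2T)$-sparse in one fixed dictionary of at most $2T$ sequences. Its characteristic roots may be repeated, clustered, or off the unit circle.

**Forecasting.** The minimax rate and the first two polynomial-time rates are achieved by forecasters that predict each entry from strictly earlier data.

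**Optimal imputation.** The hidden state need not be identifiable, since a nonlinear function of one recurrence can be another. We nevertheless use a pilot estimate to find a short list of dictionary elements that serves every plausible hidden state. A joint fit of the state and the inverse link then gives the third row.

**Computational limits.** The Chinese remainder theorem turns a sum of periodic sequences into an additive tensor. A link turns that tensor into a parity or a planted clique. For monotone links, a gap already follows from the ordinary planted clique conjecture, with no missing data.

### 1.2 Related works

**Time series and matrix estimation.** The method of [1] was extended to multivariate series and autoregressive noise in [2, 3]. These analyses require a matrix built from $f$ itself to be approximately low-rank, which is where the dependence on $G$ enters the exponent.

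**Unknown recurrences.** For the identity link and complete Gaussian observations, Ostrovskii [4] obtains error $G/T$ up to logarithms in polynomial time. Our representation uses his reproducing filter [4, Prop. 2.1] and the device of convolving such a filter with itself [5]. Related sparse approximations of undamped sinusoids appear in [6, 7]. These works do not treat an unknown link.

**Single-index models.** With known features, monotone links can be learned by the Isotron and its variants [8, 9]. Monotone links of low-rank matrices are studied in [10]. Testing residuals against the index and the inverse link is a known principle [8, 11], with square-root online rates in [12]. Our forecaster enforces these tests by defensive forecasting [13]. What is new there is the reduction from unknown dynamics and the matching lower bound. The screening step in our imputation algorithm is a variant of the peeling method of Kelner, Koehler, Meka and Rohatgi [14].

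**Hardness.** For independent Gaussian features, periodic links are cryptographically hard [15], and noisy thresholds show a quadratic gap for statistical queries [16]. Those results do not cover features generated by a recurrence, with running time polynomial in the full horizon. The use of XOR and clique problems as barriers for tensor estimation comes from [17, 18].

### 1.3 Notation

For $U\subseteq[T]$, put $\|x\|_U^2=T^{-1}\sum_{t\in U}x(t)^2$, and write $\|x\|_T$ when $U=[T]$. The restriction of a vector $c$ to coordinates $V$ is $c_V$. The constant $C$ may change between lines and may depend on $\kappa$ where that parameter is present. Polynomial time means polynomial in $T$. Algorithms are described in exact arithmetic.

### 1.4 Organization

Section 2 gives the model and the conjectures, Section 3 the algorithms, and Section 4 the theorems. Section 5 discusses examples and sample complexity. The proofs are in the appendices.

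## 2 Estimation under an Unknown Link

### 2.1 Problem setup

The variables $X(1),\dots,X(T)$ are independent, with means $f(t)\in[-1,1]$ and
$$\mathbb E\,e^{\lambda(X(t)-f(t))}\le e^{\lambda^2/2}\qquad(\lambda\in\mathbb R).$$
Their laws are otherwise arbitrary. We see $X(t)$ when $B(t)=1$, where the $B(t)$ are independent Bernoulli$(p)$ variables, independent of $X$.

The error of an estimator is $\mathrm{MSE}(\hat f,f)=\mathbb E\|\hat f-f\|_T^2$. Its *risk* on a class is the supremum of this error over the class and over the noise laws. A *forecaster* is an estimator for which $\hat f(t)$ depends only on data before time $t$.

A sequence $\varphi$ on the positive integers has *order at most $G$* if its shifts span a space of dimension at most $G$. Equivalently, it obeys a linear recurrence of order $G$. The factorization $\varphi(t+s)=\sum_{l\le G}\alpha_la_l(t)b_l(s)$ assumed in [1] implies this property.

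**Definition 2.1.** The class $\mathcal F_{\rm Lip}(G)$ consists of all $g\circ\varphi$ such that:

- $\varphi$ has order at most $G$ and $|\varphi|\le1$ on $[T]$;
- $g:[-1,1]\to[-1,1]$ is 1-Lipschitz.

In $\mathcal F_{\rm mon}(G)$, the link is also nondecreasing. In $\mathcal F_\kappa(G)$, for fixed $\kappa\in(0,1)$, all its difference quotients lie in $[\kappa,1]$.

Other constant bounds reduce to these by rescaling.

### 2.2 Hardness assumptions

A test *succeeds* if its two error probabilities sum to at most $1/3$ for all large $N$. Each conjecture below asserts that, for every fixed $c>0$, no randomized polynomial-time test succeeds.

**Conjecture PC$_k$** ($k\ge2$; see [18]). The test receives a $k$-uniform hypergraph on $N$ vertices. Under the null, edges appear independently with probability $1/2$. Under the alternative, a clique is added on a uniformly random set of $\lfloor N^{1/2-c}\rfloor$ vertices.

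**Conjecture XOR$_k$** ($k\ge3$; see [17, 19]). The test receives $\lfloor N^{k/2-c}\rfloor$ independent uniform $k$-subsets of $[N]$, each labeled by a sign. Under the null, the labels are independent and uniform. Under the alternative, a uniform $\sigma\in\{\pm1\}^N$ is drawn, and the label of $E$ is $\prod_{v\in E}\sigma_v$, flipped independently with probability $1/4$.

PC$_2$ is the usual planted clique conjecture. Only Theorems 4.4 and 4.5 use these assumptions.

## 3 Algorithm

### 3.1 Viewing a recurrence as a sparse vector

**Proposition 3.1.** From $T\ge2$ alone, one can construct in polynomial time sequences $\psi_1,\dots,\psi_d$, with $d\le2T$ and $\|\psi_i\|_T=1$, and a linear map $\mathcal A:\mathbb R^T\to\mathbb R^d$ with the following properties.

1. Every $x$ satisfies $x=\sum_i(\mathcal Ax)_i\psi_i$ and $\|\mathcal Ax\|_2\le\|x\|_T$.
2. $\sum_t\max_i\psi_i(t)^2\le CT\log T$.
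3. If $\varphi$ has order at most $G$ and $|\varphi|\le1$ on $[T]$, then $\|(\mathcal A\varphi)_{S^c}\|_1\le1/T$ for some set $S$ of size at most $s:=\lceil CG\log^2T\rceil$.

The $\psi_i$ are sinusoids on intervals that shrink geometrically toward both ends of the record. We write $\varphi_c=\sum_ic_i\psi_i$.

### 3.2 Algorithm description

**Forecast.** Divide $[-1,1]$ into $T$ equal intervals. Let $\rho_j$ be the continuous ramp that rises linearly from 0 to 1 on the $j$th interval and is constant on either side. Set $q=2\lceil\log(4T)\rceil$ and
$$a(t,z)=\big(\psi_1(t),\dots,\psi_d(t),\,1,\,\rho_1(z),\dots,\rho_T(z)\big).$$
Start from $u=0$. For $t=1,\dots,T$:

1. Form the piecewise linear function $\Gamma_t(z)=\sum_iu_i^{q-1}a_i(t,z)$.
2. If $\Gamma_t(1)\ge0$, take $z_t=1$. Otherwise, if $\Gamma_t(-1)\le0$, take $z_t=-1$. Otherwise, take a zero $z_t\in(-1,1)$ of $\Gamma_t$.
3. Output $\hat f_F(t)=z_t$. If $X(t)$ is then observed, add $(X(t)-z_t)a(t,z_t)$ to $u$.

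**Imputation.** This algorithm is given $G$, $p$ and $\kappa$. Set
$$M=\lceil(n/G)^{1/4}\rceil,\qquad K=\lceil n^{1/3}\rceil,\qquad\lambda=C_1n^{-1/2}\log T,$$
with $C_1$ a sufficiently large constant. Let $\bar X$ be $X$ clipped at $\pm(1+3\sqrt{\log T})$. Split $[T]$ into two sets by independent fair coins, and do the following for each set $U$.

1. *Pilot.* Run the forecaster with the entries in $U$ treated as missing, and call its output $\tilde f$. Divide $[-1,1]$ into $M$ equal bins. Let $H\subseteq\mathbb R^T$ be the space of sequences whose value at $t$ depends only on the bin containing $\tilde f(t)$.

2. *Screening.* Start from $V=\emptyset$ and repeat $\lceil\log_2T\rceil$ times. Form the orthogonal projector onto $\{(\mathcal Ax)_{V^c}:x\in H\}$, and add to $V$ every coordinate whose diagonal entry exceeds $1/(4s)$.

3. *Joint fit.* Let $\mathcal H$ consist of the continuous piecewise linear functions $h$ on $[-3,3]$ with knots at multiples of $1/K$, slopes in $[1,1/\kappa]$, and $|h(0)|\le2$. Identify each with its values at the knots. Run projected online subgradient descent on the polytope
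$$\mathcal K=\{(c,h):\ \|c\|_\infty\le1,\ \|\varphi_c\|_\infty\le1,\ h\in\mathcal H\}.$$
At the iterate $(c^j,h^j)$, put $z^j(t)=(h^j)^{-1}(\varphi_{c^j}(t))$ and use the convex loss
$$\ell_j(c,h)=\frac1n\sum_{t\in U}B(t)\big(\bar X(t)-z^j(t)\big)\big(h(z^j(t))-\varphi_c(t)\big)+\lambda\|c_{V^c}\|_1 .$$
Take enough steps to guarantee average regret at most $1/T$.

4. *Output.* For $t\in U$, let $\hat f_I(t)$ be the average of the $z^j(t)$.

The inverse in step 3 exists because $h(-3)\le-1$ and $h(3)\ge1$. The diameter of $\mathcal K$ and the subgradients are polynomially bounded, so polynomially many steps suffice by Theorem A.3.

## 4 Main Results

Throughout, $2\le G\le n$ unless stated otherwise.

### 4.1 The minimax rate

**Theorem 4.1.** On each of $\mathcal F_\kappa(G)$, $\mathcal F_{\rm mon}(G)$ and $\mathcal F_{\rm Lip}(G)$, every estimator has risk at least $C^{-1}(n^{-2/3}+G/n)$. Some forecaster has risk at most
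$$C\left(n^{-2/3}+\frac{G\log^3T}{n}\right).$$

That forecaster aggregates over an exponentially large set. The next two theorems concern the polynomial-time algorithms of Section 3.

### 4.2 Forecast

**Theorem 4.2.** The forecaster $\hat f_F$ satisfies all of the following.

(a) If $f\in\mathcal F_{\rm mon}(G)$, then $\mathrm{MSE}(\hat f_F,f)\le C\sqrt{G/n}\,\log^2T$.

(b) Let $f:[T]\to[-1,1]$ be arbitrary. For every $G'\ge1$ and every $\varphi$ of order at most $G'$ with $|\varphi|\le2$ on $[T]$,
$$\mathrm{MSE}(\hat f_F,f)\le\|f-\varphi\|_T^2+C\sqrt{G'/n}\,\log^2T.$$

(c) If $f\in\mathcal F_{\rm Lip}(G)$, then
$$\mathrm{MSE}(\hat f_F,f)\le C\left(\frac{\log G}{\log n}\right)^2+Cn^{-1/4}\log^2T.$$

### 4.3 Imputation

**Theorem 4.3.** If $f\in\mathcal F_\kappa(G)$, then
$$\mathrm{MSE}(\hat f_I,f)\le C\left(n^{-2/3}+(G/n)^{3/4}\right)\log^5T.$$

For $G\le n^{1/9}$, this matches Theorem 4.1 up to logarithms.

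### 4.4 Limits of polynomial time

The lower bounds apply to randomized estimators that see the whole record and know $G$ and $p$. In particular, they apply to forecasters.

**Theorem 4.4.** Fix $k\ge2$, $\gamma\in[\frac1{2k},1)$ and $\varepsilon>0$, and assume PC$_k$. Let $p=1$ and $G=\lceil T^\gamma\rceil$. No polynomial-time estimator has risk at most
$$(G/T)^{\frac{k}{2k-1}+\varepsilon}$$
on $\mathcal F_{\rm mon}(G)$ for all large $T$.

If PC$_k$ holds for every $k$, the exponent $1/2$ in Theorem 4.2(a) is therefore optimal for every $\gamma\in(0,1)$. The case $k=2$ already gives a polynomial gap from the minimax rate for $\gamma\ge1/4$.

**Theorem 4.5.** Fix $\gamma\in(0,1)$, and assume XOR$_k$ for $k=\lfloor2/\gamma\rfloor+1$. Let $n=\lceil G^{1/\gamma}\rceil$. No polynomial-time estimator has risk at most $\gamma^2/900$ on $\mathcal F_{\rm Lip}(G)$ for all large $G$ and all $T\in[n,n^3]$.

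In this regime, Theorem 4.2(c) gives $C\gamma^2+o(1)$. The best polynomial-time risk is thus of order $\gamma^2$ and does not vanish, while the minimax risk vanishes polynomially.

Theorem 4.5 uses a small observation probability. For complete data, we have an unconditional bound for a restricted family of estimators.

**Proposition 4.6.** Let $p=1$, $D\ge1$ and $k=\lceil2D\log_2T\rceil+1$. Suppose $G\ge Ck^2\log k$. If every $\hat f(t)$ is a polynomial of degree at most $D$ in the data, then $\hat f$ has risk at least $1/(2k^2)$ on $\mathcal F_{\rm Lip}(G)$.

Estimators of polylogarithmic degree therefore have no polynomial rate, even at polylogarithmic order.

## 5 Time Series Covered by the Results

### 5.1 Hidden states

Any finite sum of products of polynomials, exponentials and sinusoids is a linear recurrent sequence. Clipping such a signal at unknown levels gives a monotone link. Binary observations with log-odds $\varphi(t)$ have links with slope bounded away from zero. After rescaling, so do truncated Poisson counts with log-intensity $\varphi(t)$. The algorithms are not told which mechanism is present.

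### 5.2 Additive mixtures

Orders add under sums. Theorem 4.2(b) therefore covers mixtures of series with different states and links: approximate each component by a polynomial in its state, as in the proof of part (c).

### 5.3 Sample complexity

Apart from powers of $\log T$, error $\delta$ requires $G/\delta+\delta^{-3/2}$ observations, and this many suffice with unlimited computation. In polynomial time, the following numbers suffice:

- $G/\delta^{4/3}+\delta^{-3/2}$ for slopes bounded away from zero;
- $G/\delta^2$ for monotone links;
- $G^{O(1/\sqrt\delta)}$ for arbitrary Lipschitz links.

For fixed small $\delta$, Theorem 4.5 shows conditionally that the last exponent has the right order.

## 6 Conclusion

The statistical cost of an unknown link on a hidden recurrence is that of one univariate regression. Its computational cost depends on whether the link has flat pieces or changes direction.

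Three questions remain open here. We do not know whether Theorem 4.3 can be improved for $G>n^{1/9}$, or whether a polynomial-time forecaster attains its rate. For general links with complete data, we do not know whether any polynomial rate is achievable in polynomial time. Proposition 4.6 rules this out only for low-degree estimators.

## A Useful Theorems

**Theorem A.1** [20]. For $q\ge2$ and $F(u)=\|u\|_q^2$,
$$F(u+x)\le F(u)+\langle\nabla F(u),x\rangle+(q-1)\|x\|_q^2.$$

**Theorem A.2** (Jackson and Bernstein [21]). A 1-Lipschitz function on $[-1,1]$ is uniformly within $C/(D+1)$ of a polynomial of degree at most $D$. A trigonometric polynomial $P$ of degree at most $\ell$ satisfies $\|P'\|_\infty\le\ell\|P\|_\infty$.

**Theorem A.3** [22]. On a compact convex set of diameter at most $R$, with convex losses whose subgradients have norm at most $L$, projected online subgradient descent has average regret $O(RL/\sqrt m)$ after $m$ steps. The losses may depend on the iterates.

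**Theorem A.4** [23, 24]. Let $\xi_t(\cdot)$ be independent separable processes bounded by $\Lambda$, with $\sum_t\operatorname{Var}\xi_t(y)\le v$ for all $y$. Put $Z=\sup_y\sum_t(\mathbb E\xi_t(y)-\xi_t(y))$. With probability at least $1-e^{-x}$,
$$Z\le2\,\mathbb EZ+C(\sqrt{vx}+\Lambda x).$$
If $\xi_t$ is an $L_t$-Lipschitz function of the coordinate $y_t$, with $L_t$ possibly random, then symmetrization and contraction give $\mathbb EZ\le2\,\mathbb E\sup_y\sum_t\epsilon_tL_ty_t$. Here the $\epsilon_t$ are independent uniform signs.

**Theorem A.5** (Assouad [25]). Let $f_\sigma=f_0+\sum_j\sigma_je_j$ for sign vectors $\sigma$, where the $e_j$ have disjoint supports. If changing one sign changes the law of the data by a bounded Kullback–Leibler divergence, every estimator has risk at least $C^{-1}\sum_j\|e_j\|_T^2$.

## B Model Analysis

### B.1 Proof of Proposition 3.1

*Windows.* Put $r=\lceil5\log_2T\rceil$ and $a_0=1$. Define
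$$\tau_j=\min(a_j,T+1-a_j),\qquad a_{j+1}=a_j+\lceil\tau_j/8\rceil .$$
The sequence reaches $a_J=T+1$ after $J=O(\log T)$ steps and then stays there.

Let $b_j=\max(1,\lfloor\tau_j/(8r)\rfloor)$, and let $Z_j$ be a sum of $r$ independent uniform variables on $\{0,\dots,b_j-1\}$. Then $a_j\le a_j+Z_j\le a_{j+1}$ and $Z_0=Z_J=0$. For $0\le j<J$, set
$$w_j(t)=\mathbb P(a_j+Z_j\le t)-\mathbb P(a_{j+1}+Z_{j+1}\le t).$$
These functions are nonnegative and sum to 1 on $[T]$. The support of $w_j$ lies in the integer interval $I_j=[a_j,a_{j+2})$, and each time belongs to at most two such intervals.

*Dictionary.* For each $j$ and each of the $|I_j|$ frequencies $\omega\in(2\pi/|I_j|)\mathbb Z$ modulo $2\pi$, define
$$\psi_{j,\omega}(t)=\sqrt{T/|I_j|}\,(\cos\omega t+\sin\omega t)\mathbf 1_{I_j}(t),\qquad(\mathcal Ax)_{j,\omega}=\frac1T\sum_tw_j(t)x(t)\psi_{j,\omega}(t).$$
For fixed $j$, these sequences form an orthonormal basis of the sequences supported on $I_j$. Property 1 follows from $\sum_jw_j=1$ and $\sum_jw_j^2\le1$. The sum in property 2 is at most $2TJ$.

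*Sparsity.* If $\tau_j<1000r$, put all $O(r)$ indices of block $j$ into $S$. Otherwise write $\tau=\tau_j$. Then
$$\tau/8\le|I_j|\le\tau/3,\qquad \min(b_j,b_{j+1})\ge\tau/(10r).$$
Write $\hat x(\omega)=\sum_tx(t)e^{-\mathrm i\omega t}$ and $W=20\pi r/\tau$. For $W\le|\omega|\le\pi$, the characteristic function of $Z_j$ has modulus at most $(\pi/(b_j|\omega|))^r\le2^{-r}$. The same bound holds for $Z_{j+1}$. Taking the first difference of $w_j$ gives
$$|\hat w_j(\omega)|\le\frac{2\cdot2^{-r}}{|1-e^{-\mathrm i\omega}|}\le T2^{-r}\qquad(W\le|\omega|\le\pi).\tag{1}$$

We next build the filter of [4]. Let $\ell=\lfloor\tau/(300r)\rfloor$, and let $P$ be the orthogonal projector onto the span of the length-$\ell$ segments of $\varphi$. Its rank is at most $G$. Define
$$\alpha(v)=\frac1\ell\sum_{i-i'=v}P_{ii'} .$$
For $t\ge\ell$ and every $i$, we have $\varphi(t)=\sum_{i'}P_{ii'}\varphi(t-i+i')$. Averaging over $i$ gives $\varphi(t)=(\alpha*\varphi)(t)$. Also $\alpha(0)\le G/\ell$, and
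$$\hat\alpha(\omega)=\ell^{-1}\big\|P(e^{\mathrm i\omega v})_{v=1}^{\ell}\big\|_2^2\in[0,1].$$

Since $|I_j|>\ell$, the average of $\hat\alpha$ over the frequencies of block $j$ equals $\alpha(0)$. Thus at most $4|I_j|G/\ell=O(Gr)$ of them satisfy $\hat\alpha(\omega)\ge1/4$. Put these into $S$.

Consider any other frequency $\omega$ of the block. Since $\ell W<1/4$, Theorem A.2 gives $\hat\alpha\le1/2$ within distance $W$ of $\omega$. Let $x=\varphi\mathbf 1_{[T]}$. The interval $I_j$ is farther than $r\ell$ from both ends of the record, so $w_j\varphi=w_j\cdot(\alpha^{*r}*x)$. Therefore
$$\widehat{w_j\varphi}(\omega)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat w_j(\nu)\,\hat\alpha(\omega-\nu)^r\,\hat x(\omega-\nu)\,d\nu .$$
Both $|\hat w_j|$ and $|\hat x|$ are at most $T$. For $|\nu|\le W$, the middle factor is at most $2^{-r}$. For the remaining $\nu$, use (1). In both cases the integrand has modulus at most $T^22^{-r}\le T^{-3}$.

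It follows that $|(\mathcal A\varphi)_{j,\omega}|\le T^{-3}$. The coefficients outside $S$ sum in absolute value to at most $2T^{-2}\le1/T$, and $|S|=O(GrJ)=O(G\log^2T)$. ∎

### B.2 Proof of Theorem 4.1

*Lower bound.* It suffices to treat $\mathcal F_\kappa(G)$ with standard Gaussian noise. In Theorem A.5, changing $\sigma_j$ gives divergence $2n\|e_j\|_T^2$.

First take the identity link, $f_0=0$, and $e_j$ equal to $\sqrt{G/n}$ times the indicator of the $j$th residue class modulo $G$. The states are $G$-periodic and the divergences are at most 4. This gives the term $G/n$.

Next take $\varphi(t)=t/T$, which has order 2. Divide $[0,1]$ into $m=\lfloor n^{1/3}\rfloor$ equal intervals. To the link $u\mapsto(1+\kappa)u/2$, add a signed tent of slope $(1-\kappa)/2$ on each interval. All these links are admissible, and $\|e_j\|_T^2\asymp m^{-3}$. This gives the term $n^{-2/3}$.

*Upper bound.* Keep $s$ coefficients in Proposition 3.1, round them to multiples of $T^{-2}$, and clip the resulting sequence to $[-1,1]$. This produces a $C/T$-net for the states in $\|\cdot\|_T$, of log-cardinality $O(s\log T)$. The links have a uniform $n^{-1/3}$-net of log-cardinality $O(n^{1/3})$. Composing the two gives a $Cn^{-1/3}$-net $\mathcal N=\{f_j\}$ for $\mathcal F_{\rm Lip}(G)$, with values in $[-1,1]$ and
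$$\log|\mathcal N|\le C(n^{1/3}+G\log^3T).$$

Use exponential weights with $\eta=1/50$. At each time, give $f_j$ a probability $\pi_j$ proportional to $\exp(-\eta L_j)$, where $L_j$ is its squared loss on earlier observations. Predict $z=\sum_j\pi_jf_j(t)$.

Put $d_j=f_j(t)-z$. Conditionally on the past, the noise assumption gives
$$\mathbb E\,e^{-\eta[(X(t)-f_j(t))^2-(X(t)-z)^2]}\le e^{2\eta d_j(f(t)-z)-(\eta-2\eta^2)d_j^2}\le1+2\eta d_j(f(t)-z).$$
For the last step, the exponent $y$ satisfies $|y|\le6\eta|d_j|<1$, so $e^y\le1+y+y^2$, and $38\eta^2\le\eta$. The $\pi$-average of the right side is 1.

Let $\hat L$ be the forecaster's cumulative loss. We have shown that $\sum_je^{\eta(\hat L-L_j)}$ is a supermartingale. Jensen's inequality gives $\mathbb E(\hat L-L_j)\le50\log|\mathcal N|$ for every $j$. At time $T$, the left side equals $n(\mathrm{MSE}-\|f_j-f\|_T^2)$. Choose $f_j$ nearest to $f$. ∎

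## C Forecast Analysis

**Lemma C.1.** Let $\varphi$ have order at most $G'$, with $|\varphi|\le2$ on $[T]$. Let $h:[-1,1]\to[-3,3]$ be continuous, nondecreasing, and affine on each of the $T$ grid intervals. Then
$$\mathbb E\,\frac1T\sum_t(f(t)-z_t)(\varphi(t)-h(z_t))\le C\sqrt{G'/n}\,\log^2T .$$

*Proof.* The choice of $z_t$ ensures $\Gamma_t(z_t)(y-z_t)\le0$ for every $y\in[-1,1]$, and in particular for $y=f(t)$.

Apply Theorem A.1 to an update of $u$. The gradient of $\|u\|_q^2$ is a nonnegative multiple of $(u_i^{q-1})_i$, so the linear term has nonpositive conditional mean. The conditional second moment of $X(t)-z_t$ is at most 5, and $\|a\|_q\le2\|a\|_\infty$. By property 2 of Proposition 3.1, the final vector satisfies
$$\mathbb E\|u\|_\infty^2\le\mathbb E\|u\|_q^2\le20qp\sum_t\sup_z\|a(t,z)\|_\infty^2\le Cn\log^2T.$$

Properties 1 and 3, applied to $\varphi/2$, give $\|\mathcal A\varphi\|_1\le C\sqrt{G'}\log T$. The expansion of $h$ in the constant and the ramps has coefficients of total absolute value at most 9. Hence $\varphi(t)-h(z)=\langle\theta,a(t,z)\rangle$ for a deterministic $\theta$ with $\|\theta\|_1\le C\sqrt{G'}\log T$.

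Finally, $z_t$ is independent of $(B(t),X(t))$, so
$$p\,\mathbb E\sum_t(f(t)-z_t)(\varphi(t)-h(z_t))=\mathbb E\langle\theta,u\rangle\le\|\theta\|_1\,\mathbb E\|u\|_\infty .$$
Divide by $n$. ∎

### Proof of Theorem 4.2

(a) Extend $g$ continuously to $\mathbb R$ with slope 1 outside $[-1,1]$. At each grid point $y$, let $h(y)$ be the smallest solution of $g(u)=y$, and interpolate linearly. Then $h$ is nondecreasing, $|h|\le3$, and $|g(h(z))-z|\le2/T$.

Since $g$ is nondecreasing and 1-Lipschitz, $(g(u)-g(v))(u-v)\ge(g(u)-g(v))^2$. Consequently
$$(f(t)-z)(\varphi(t)-h(z))\ge\big(f(t)-g(h(z))\big)^2-\frac8T\ge(f(t)-z)^2-\frac{16}T .$$
Apply Lemma C.1. This argument does not use the restriction $G\le n$.

(b) Apply Lemma C.1 with $h(z)=z$, and use
$$(f-z)(\varphi-z)\ge\tfrac12(f-z)^2-\tfrac12(f-\varphi)^2.$$

(c) Let $P$ be a best uniform approximation to $g$ of degree at most $D$. Then $|P|\le2$ and $|P-g|\le C/(D+1)$ on $[-1,1]$. Every shift of $P(\varphi)$ is a polynomial of degree at most $D$ in a basis for the shifts of $\varphi$. Thus $P(\varphi)$ has order at most $(G+1)^D$. Apply (b) with
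$$D=\left\lfloor\frac{\log n}{2\log(G+1)}\right\rfloor,$$
for which $(G+1)^D\le\sqrt n$. ∎

## D Imputation Analysis

Let $f=g\circ\varphi\in\mathcal F_\kappa(G)$. Extend $g$ with slope 1, and put $h^*=g^{-1}$ and $c^*=\mathcal A\varphi$. The slopes of $h^*$ lie in $[1,1/\kappa]$, and $|h^*(0)|\le2$. Fix one of the two sets $U$.

**Lemma D.1.** The screened set satisfies
$$|V|\le CG(n/G)^{1/4}\log^3T,\qquad\mathbb E\|c^*_{V^c}\|_1\le C\sqrt G\,(G/n)^{1/4}\log^2T.$$

*Proof.* Each projector has trace at most $M$, so each round adds at most $4sM$ coordinates. This proves the first bound.

Let $x(t)$ be the value of $h^*$ at the center of the bin containing $\tilde f(t)$. Then $x\in H$. Since $\varphi=h^*(f)$, the vector $y=\mathcal Ax$ satisfies
$$\|y-c^*\|_2\le\eta:=\kappa^{-1}\big(\|\tilde f-f\|_T+1/M\big).$$

Let $S$ be the set given by Proposition 3.1 for $\varphi$. Let $V_j$ be the screened set after $j$ rounds, and put $\delta_j=\|c^*_{S\setminus V_j}\|_2$. A coordinate $i\notin V_{j+1}$ has diagonal projector entry at most $1/(4s)$, so $y_i^2\le\|y_{V_j^c}\|_2^2/(4s)$. Summing over $i\in S\setminus V_{j+1}$ gives
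$$\delta_{j+1}\le\eta+\tfrac12\|y_{V_j^c}\|_2\le\eta+\tfrac12(\delta_j+1/T+\eta).$$
Since $\delta_0\le1$, the last $\delta_j$ is at most $3\eta+2/T$. Therefore $\|c^*_{V^c}\|_1\le3\sqrt s\,(\eta+1/T)$.

The pilot sees each entry independently with probability $p/2$. Theorem 4.2(a) and Jensen's inequality give $\mathbb E\eta\le C(G/n)^{1/4}\log T$, which proves the second bound. ∎

Let $\bar h$ interpolate $h^*$ at the knots. Then $(c^*,\bar h)\in\mathcal K$ and $|\bar h-h^*|\le1/(\kappa K)$. For $z\in[-3,3]$, the function $w_t(z)=\varphi(t)-\bar h(z)$ satisfies
$$|w_t(z)|\le\frac{|f(t)-z|+1/K}{\kappa},\qquad(f(t)-z)w_t(z)\ge\frac{(f(t)-z)^2}{2}-\frac1{2\kappa^2K^2}.\tag{2}$$
For a sequence $z$, define
$$R(z)=\frac1n\sum_{t\in U}B(t)\big(\bar X(t)-z(t)\big)w_t(z(t)).$$

**Lemma D.2.** Condition on $U$ and the data outside $U$. With probability at least $1-1/T$, every $(c,h)\in\mathcal K$ and its sequence $z=h^{-1}(\varphi_c)$ satisfy
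$$R(z)+\lambda\|c_{V^c}\|_1\ge\tfrac14\|f-z\|_U^2-C\Delta,\qquad\Delta:=K^{-2}+\frac{(|V|+K)\log^2T}{n}.$$

*Proof.* The conditioning fixes $V$ and does not change the law of the data in $U$. For arbitrary $c$ and $h\in\mathcal H$, define $z(t)$ as the minimizer of $|h(z)-\varphi_c(t)|$ over $[-3,3]$. This extends the definition on $\mathcal K$. It is 1-Lipschitz in $\varphi_c(t)$, and 1-Lipschitz in $h$ for the uniform norm.

Clipping changes each mean by $O(1/T)$. By (2), every fixed $z$ satisfies
$$\mathbb ER(z)\ge\tfrac12\|f-z\|_U^2-CK^{-2}.\tag{3}$$

Fix $c_V$, $h$, and radii $r,\rho>0$. Let $Z$ be the supremum of $\mathbb ER(z)-R(z)$ over those $c_{V^c}$ for which $\|c_{V^c}\|_1\le\rho$ and $\|f-z\|_U\le r$. The summands of $nR$ are bounded by $C\log T$. By (2), their variances sum to at most $Cn(r^2+K^{-2})$.

The summand at time $t$ is a Lipschitz function of $\sum_{i\notin V}c_i\psi_i(t)$, with constant $L_t=CB(t)(1+|\bar X(t)|)$. Theorem A.4, the sub-gaussian maximal inequality and property 2 of Proposition 3.1 give
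$$\mathbb EZ\le\frac{2\rho}n\,\mathbb E\max_i\Big|\sum_{t\in U}\epsilon_tL_t\psi_i(t)\Big|\le\frac{C\rho\sqrt{\log T}}n\Big(\sum_{t\in U}\mathbb EL_t^2\,\max_i\psi_i(t)^2\Big)^{1/2}\le\frac{C\rho\log T}{\sqrt n}.$$
Hence, with probability at least $1-e^{-x}$,
$$Z\le C\left(\frac{\rho\log T}{\sqrt n}+(r+K^{-1})\sqrt{\frac xn}+\frac{x\log T}{n}\right).\tag{4}$$

The pairs $(c_V,h)\in[-1,1]^V\times\mathcal H$ have a net of log-cardinality $O((|V|+K)\log T)$ such that passing to the net changes every $z(t)$ by at most $T^{-3}$. This changes $R(z)$ and $\|f-z\|_U^2$ by $O(1/T)$. Apply (4) to all net points and all dyadic $r,\rho\in[1/T,4T]$. With $x=C(|V|+K)\log T$, the total failure probability is at most $1/T$.

Given $(c,h)$, pass to the net and take the smallest admissible dyadic radii. For $C_1$ large, the first term of (4) is at most $\lambda\|c_{V^c}\|_1+C\Delta$. By the arithmetic–geometric mean inequality, the other two sum to at most $\frac14\|f-z\|_U^2+C\Delta$. Combine this with (3). ∎

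### Proof of Theorem 4.3

Since $h^j(z^j)=\varphi_{c^j}$,
$$\ell_j(c^j,h^j)=\lambda\|c^j_{V^c}\|_1,\qquad\ell_j(c^*,\bar h)=-R(z^j)+\lambda\|c^*_{V^c}\|_1 .$$
The regret guarantee therefore bounds the average of $R(z^j)+\lambda\|c^j_{V^c}\|_1$ by $\lambda\|c^*_{V^c}\|_1+1/T$. On the event of Lemma D.2, convexity gives
$$\|\hat f_I-f\|_U^2\le4\lambda\|c^*_{V^c}\|_1+C\Delta .$$
Off that event, the error is at most 16. By Lemma D.1,
$$\lambda\,\mathbb E\|c^*_{V^c}\|_1\le C(G/n)^{3/4}\log^3T,\qquad\Delta\le C\big(n^{-2/3}+(G/n)^{3/4}\big)\log^5T.$$
Take expectations and add the bounds for the two sets $U$. ∎

## E Lower Bound Analysis

Constants in this appendix may depend on $k$, $\gamma$ and $\varepsilon$.

For large $N$, choose distinct primes $m_1,\dots,m_k\in[N/(2k),N/k]$. Choose disjoint subsets of $[N]$ of these sizes, and identify the $j$th with $\mathbb Z_{m_j}$. A *cell* is a $k$-set with one element in each subset. Put $T_0=\prod_jm_j\asymp N^k$. By the Chinese remainder theorem, $t\mapsto(t\bmod m_j)_j$ is a bijection from any $T_0$ consecutive integers to the cells.

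### E.1 Proof of Theorem 4.4

Suppose the estimator exists. Set
$$c=\min(\varepsilon/2,1/4),\quad Q=\lfloor N^{1/2-c}\rfloor,\quad b=\big\lceil N^{(\gamma k-1/2)/(1-\gamma)}\big\rceil,\quad T=bT_0 .$$
Then $G\asymp b\sqrt N$ and $G/T\asymp N^{-(k-1/2)}$. The assumed risk is
$$O\big(N^{-k/2-\varepsilon(k-1/2)}\big)=o(Q^k/T_0).\tag{5}$$

*The series.* A hypergraph defines an array $Y$ on the cells, equal to $+1$ on edges and $-1$ elsewhere. Form $b$ arrays $Y_1,\dots,Y_b$. One of them, at a uniformly random position, comes from the input. Generate the others independently with planted cliques of size $Q$. With $\delta=1/(2k+2)$, set
$$X(a+bt')=\delta\,Y_a\big((t'\bmod m_j)_j\big),\qquad a\in[b],\ 0\le t'<T_0 .$$

Under the alternative, condition on all the cliques. Let $S_{a,j}$ be the part of clique $a$ in the $j$th subset. The observations are independent and lie in $[-1,1]$. Their mean is $\delta$ on the cells in $\prod_jS_{a,j}$, and zero elsewhere.

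*The mean belongs to $\mathcal F_{\rm mon}(G)$.* For $\xi$ uniform in $\mathbb Z_{m_j}$, the variable
$$\sum_{y\in S_{a,j}}\cos\big(2\pi\xi(x-y)/m_j\big)$$
has mean $\mathbf 1_{S_{a,j}}(x)$. Its absolute value is at most $Q$, and so is its second moment, by Parseval's identity.

Let $\varphi_{a,j}(x)$ be its average over $R=\lceil CQ\log T\rceil$ independent frequencies, using the same frequencies for every $a$. Bernstein's concentration inequality and a union bound give a choice of frequencies for which
$$|\varphi_{a,j}(x)-\mathbf 1_{S_{a,j}}(x)|\le\frac1{4k}\qquad\text{for all }a,j,x.$$
Define
$$\varphi(a+bt')=\frac1{k+1}\sum_j\varphi_{a,j}(t'),\qquad g(u)=\min\left\{\delta,\Big(u-\frac{k-3/4}{k+1}\Big)_+\right\}.$$
The sum is at least $k-1/4$ on planted cells and at most $k-3/4$ elsewhere. Thus $g\circ\varphi$ equals the mean exactly, and $|\varphi|\le1$.

The sequence $\varphi$ is a combination of the sines and cosines of $2\pi\xi t/(bm_j)$, over the chosen frequencies, with $b$-periodic coefficients. Such combinations form a shift-invariant space of dimension at most $2kRb=o(b\sqrt N)$. Hence $\varphi$ has order at most $G$.

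*The test.* Run the estimator. Let $E$ be the set of cells of the input array at which $\hat f>\delta/2$. Put $Q_j=Qm_j/N$, and let $\hat S_j$ consist of the vertices in the $j$th subset that lie in at least $\frac12\prod_{l\ne j}Q_l$ cells of $E$. Declare a clique if every $|\hat S_j|\ge Q/(4k)$ and the input array has average at least $1/2$ on $\prod_j\hat S_j$.

Under the alternative, the arrays are independent and identically distributed, so the position of the input is independent of their values and cliques. By (5), the expected total squared error on the input array is $o(Q^k)$. With probability $1-o(1)$, the set $E$ therefore differs from the planted box $\prod_jS_j$ in $o(Q^k)$ cells, and $|S_j|=(1+o(1))Q_j$ for all $j$.

Within each subset, every misclassified vertex accounts for $\Omega(Q^{k-1})$ wrong cells, and different vertices account for different cells. Hence $|\hat S_j\triangle S_j|=o(Q)$, and the test declares a clique.

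Under the null, Hoeffding's inequality bounds the probability that some box with side lengths $q_1,\dots,q_k$ has average at least $1/2$ by
$$N^{\sum_jq_j}\exp\Big(-\tfrac18\prod_jq_j\Big).$$
Since $k\ge2$ and $Q\ge\lfloor N^{1/4}\rfloor$, the sum of these bounds over all $q_j\ge Q/(4k)$ is $o(1)$. The test succeeds, contradicting PC$_k$. ∎

### E.2 Proof of Theorem 4.5

Suppose the estimator exists. Take $G=N$, $T=T_0$ and $p=n/T$. Since $2/\gamma<k\le3/\gamma$, we have $n=o(T)$ and $T\le n^3$.

Let $g$ be the piecewise linear function with
$$g(1-2l/k)=(-1)^l/k,\qquad l=0,\dots,k.$$
It is 1-Lipschitz. Write $\sigma_j$ for the restriction of the planted assignment to the $j$th subset. Then
$$\varphi(t)=\frac1k\sum_j\sigma_j(t\bmod m_j)\quad\text{satisfies}\quad g(\varphi(t))=\frac1k\prod_j\sigma_j(t\bmod m_j).\tag{6}$$
The order of $\varphi$ is at most $\sum_jm_j\le G$.

Keep the input equations that are cells. They form a constant fraction of the input and correspond to independent uniform times. Draw a Binomial$(T,p)$ count, and read equations, skipping repeated times, until that many distinct times have appeared. At each of these times, report $2/k$ times the label. Under the alternative, this is our observation model with mean (6).

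Run the estimator, and compare $\operatorname{sign}\hat f$ with the labels of $N$ further cells. Declare the alternative if more than $3/5$ of them agree. With probability $1-o(1)$, the procedure uses $O(n)$ equations. This is fewer than $N^{k/2-c}$ for $c=(k/2-1/\gamma)/2$.

Under the null, the agreement tends to $1/2$ in probability. Under the alternative, a wrong sign costs at least $k^{-2}$ in squared error. The expected fraction of wrong signs is therefore at most $k^2\gamma^2/900\le1/100$. With probability at least $9/10$, this fraction is at most $1/10$. On that event, each fresh label agrees with probability at least $3/4-1/10>3/5$. The error probabilities sum to at most $1/10+o(1)$, contradicting XOR$_k$. ∎

### E.3 Proof of Proposition 4.6

Use (6) with the first $k$ primes, independent uniform signs $\sigma_j(x)$, and standard Gaussian noise. The order is at most the sum of these primes, which is $O(k^2\log k)$ with an absolute constant.

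Consider at most $2D+1$ distinct times, and fix one of them, $t$. Its differences from the others have at most $2D\log_2T<k$ prime factors in total. Some $m_j$ therefore separates $t$ from all the others, and the sign $\sigma_j(t\bmod m_j)$ occurs only in $f(t)$. Thus the values of $f$ are $(2D+1)$-wise independent and uniform on $\{\pm\delta\}$, where $\delta=1/k$.

The average error of a degree-$D$ estimator involves joint moments at no more than $2D+1$ times. It is therefore unchanged if the values of $f$ are made fully independent. Under that prior, the posterior mean of $f(t)$ is $\delta\tanh(\delta X(t))$. Every estimator then has error at least
$$\delta^2\big(1-\mathbb E\tanh^2(\delta X(t))\big)\ge\delta^2\big(1-\delta^2(1+\delta^2)\big)\ge\delta^2/2 .$$
The risk is at least the average error under the prior. ∎
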